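# Strongly Log-Concave Traps for Kernel Stein Discrepancy Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** KSD Descent samples from a target by following the Wasserstein gradient of the squared Kernel Stein Discrepancy (KSD). Its failures have been attributed to saddle points of the log-density, and its successes to log-concavity. We show that log-concavity gives no guarantee. Fix a dimension $d\ge2$, a smooth radial kernel such as the Gaussian or inverse multiquadric kernel, and any compactly supported initial density. We construct a smooth, strongly log-concave target for which almost all the mass collapses into two small clusters and stays there forever, arbitrarily many standard deviations from the mean. This holds for the mean-field flow, and for gradient descent with small steps and any large number of particles. With the inverse multiquadric kernel it also holds for every Gaussian initialization. Finally, we show that stable traps exist for analytic targets whose condition number is arbitrarily close to one.

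## 1. Introduction

Bayesian computation often requires samples from a density $\pi\propto e^{-V}$ on $\mathbb R^d$ of which only the score $s=-\nabla V$ can be evaluated. One approach is to move particles so as to decrease a dissimilarity to $\pi$. Korba et al. (2021) applied it to the Kernel Stein Discrepancy (Liu et al., 2016; Chwialkowski et al., 2016; Gorham & Mackey, 2017),
$$\mathrm{KSD}^2(\mu|\pi)=\iint k_\pi(x,y)\,d\mu(x)\,d\mu(y),$$
where, for a base kernel $k$,
$$k_\pi(x,y)=s(x)\cdot s(y)\,k+s(x)\cdot\nabla_2k+s(y)\cdot\nabla_1k+\nabla_1\cdot\nabla_2k .$$
Their algorithm, KSD Descent, is the Wasserstein gradient descent of $\mathcal F=\frac12\mathrm{KSD}^2(\cdot|\pi)$.

They showed that particles can get stuck at critical points of $V$ and on symmetry planes of $\pi$. They also observed good performance on convex problems, and proposed log-concavity and the absence of saddle points as the explanation. For one particle this explanation is correct. The natural improvement of their results would be a convergence theorem for strongly log-concave targets, with many particles drawn from a density. We show that no such theorem holds.

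**Related works.** The closest result is the stable Dirac mass of Korba et al. (2021), which requires a zero of the score. Bénard et al. (2023) show that samples concentrated at saddle points can have low KSD, and Wenliang & Kanagawa (2020) show that score-based losses can miss mixture weights. These effects concern targets that are not log-concave. Gorham & Mackey (2017) give sequences with vanishing KSD that do not converge to a Gaussian target. That is a defect of the loss for light-tailed kernels, and the inverse multiquadric (IMQ) kernel removes it.

Positive results are available for neighboring problems. Flows of the Maximum Mean Discrepancy (MMD; Arbel et al., 2019) converge globally for uniform targets and suitable kernels on closed manifolds (Lin & Rigollet, 2026). They converge locally for Sobolev-type kernels on the torus (Chizat et al., 2026). A regularized KSD flow converges under a condition along its trajectory (Tian et al., 2026). For the weighted Gaussian MMD on the line, enough particles remove all poor local minima (Logarajah et al., 2026). None of these results decides the behavior of KSD Descent on log-concave targets.

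**Contributions.** Given the kernel and the initial density, Theorem 5 constructs a strongly log-concave target on which KSD Descent is captured far from the mode. The conclusion is stable under perturbation of the initialization and uniform in the number of particles, once that number is large. Theorem 6 shows that stable traps also occur for nearly Gaussian targets, and Proposition 7 shows that their distance from the mode has the optimal order in dimension one.

Section 2 recalls the dynamics, Section 3 describes the trapping mechanism, and Section 4 states the main results. The proofs are in the appendices.

## 2. Background

### 2.1 Notations

We write $e_1,\dots,e_d$ for the canonical basis, $B(x,r)$ for closed balls, and $Jg$ for the Jacobian of $g$. The probability measures with finite second moment form the space $(\mathcal P_2,W_2)$. The target has mean $m_\pi$, and $\sigma_\pi^2=\int\|x-m_\pi\|^2d\pi$. All our potentials $V$ are smooth, with bounded derivatives of every order $\ge2$. The target is strongly log-concave if $\nabla^2V\succeq\rho I$ for some $\rho>0$.

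### 2.2 The KSD flow

We assume the following throughout.

**(A₁)** $k(x,y)=K(x-y)$, where $K(x)=\kappa(\|x\|)$ is positive definite, positive and $C^4$, with $K(0)=1$. Moreover, $(1+\|x\|)\|\nabla^jK(x)\|$ is bounded for $0\le j\le4$.

For any bandwidth, this covers the Gaussian kernel, the IMQ kernels $(1+\|x\|^2)^{-\beta}$ with $\beta\ge1/2$, and the Matérn kernels of smoothness at least $5/2$.

Let
$$g_\mu(x)=\int\big[s(y)K(x-y)-\nabla K(x-y)\big]d\mu(y).$$
This is the velocity of Stein Variational Gradient Descent (SVGD; Liu & Wang, 2016). Its RKHS norm is $\mathrm{KSD}(\mu|\pi)$, so
$$\mathrm{KSD}(\mu|\pi)\ge\|g_\mu(x)\|\quad\text{for all }x.\tag{1}$$
Since $\int k_\pi(\cdot,y)d\mu(y)=s\cdot g_\mu+\operatorname{div}g_\mu$, the velocity of KSD Descent is
$$v_\mu=-\nabla(s\cdot g_\mu+\operatorname{div}g_\mu)=\nabla^2V\,g_\mu-(Jg_\mu)^\top s-\nabla\operatorname{div}g_\mu.\tag{2}$$
The *KSD flow* is $\dot X_t=v_{\mu_t}(X_t)$, with $\mu_t=\mathrm{Law}(X_t)$. Its discretization is
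$$\mu_{n+1}=(I+\gamma v_{\mu_n})_\#\mu_n.\tag{3}$$
For empirical measures of $N$ points, (3) is Algorithm 1 of Korba et al. (2021) with step size $N\gamma$.

**Lemma 1.** For every $X_0\in L^2$, the flow exists for all times and is unique. Moreover:

- $X_t=\Phi_t(X_0)$ for $C^1$ diffeomorphisms $\Phi_t$ of $\mathbb R^d$.
- $\mathcal F(\mu_t)$ is nonincreasing, and $\|X_t-X_0\|_{L^2}^2\le t\mathcal F(\mu_0)$.
- On bounded time intervals, $X_t$ depends continuously on $X_0$, and (3) converges to the flow as $\gamma\to0$, uniformly for $X_0$ in bounded subsets of $L^2$.

## 3. Traps of KSD Descent

### 3.1 Definition and consequences

**Definition 1.** Let $T_+,T_-$ be disjoint nonempty compact sets. Suppose each is defined by finitely many inequalities $\psi_i\le0$, with $\psi_i$ continuous, and smooth near the set. For $r,\eta\in(0,1/2)$, put
$$\mathcal T=\{\mu\in\mathcal P_2:\ \mu(T_\pm)\ge\tfrac12-r,\ \ \mu(T_+\cup T_-)\ge1-\eta\}.$$
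We call $\mathcal T$ a *trap* if there is $c>0$ such that $\nabla\psi_i\cdot v_\mu\le-c$ on every face $T_\pm\cap\{\psi_i=0\}$, for all $\mu\in\mathcal T$.

The remaining mass $\eta$ may lie anywhere, so a trap contains measures with full support.

**Lemma 2.** A trap is invariant under the flow, and under (3) for all small $\gamma$. If $N$ is even or $N\ge1/(2r)$, the $N$-particle loss $\mathcal F(\frac1N\sum_i\delta_{x^i})$ has a local minimizer whose empirical measure is in $\mathcal T$.

### 3.2 Two clusters

Write $\omega(\xi)=-\Delta K(\xi e_1)$.

**Lemma 3.** Let $e$ be a unit vector, $p\in\mathbb R^d$, $b=\|p\|$, $a\in\mathbb R$ and $\xi\ge0$. Put $x_\pm=\pm\xi e/2$, $s_\pm=p\mp ae$, and
$$\hat g=\tfrac12\sum_\pm\big[s_\pm K(\cdot-x_\pm)-\nabla K(\cdot-x_\pm)\big].$$
Then, at $x_\pm$,
$$\hat g=\tfrac12(1+\kappa(\xi))\,p\pm h(\xi)e,\qquad-(J\hat g)^\top s_\pm-\nabla\operatorname{div}\hat g=\pm w(\xi)e,$$
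where
$$2h=-a(1-\kappa)-\kappa',\qquad2w=(a^2-b^2)\kappa'-2a\kappa''-\omega'.$$

**Lemma 4.** Let $d\ge2$. For all small $\xi_0>0$, the choice $b=0$ and $a=a_0:=-\kappa'(\xi_0)/(1-\kappa(\xi_0))$ gives $h(\xi_0)=0$ and $w>0$ on $[0,\xi_0]$. Consequently, there are $a>0$ and $b,\ell\in(0,1)$ such that
$$w>0\ \text{ on }[0,2\ell],\qquad h(2\ell)\le-2b.\tag{4}$$

Under (4), the two clusters push each other outward while $g_\mu$ points inward. Now add to $V$ a convex wall $W(\nu\cdot x)$ with outward normal $\nu$. By (2), its Hessian contributes the velocity $W''(\nu\cdot g_\mu)\nu$, which points inward. A thin wall can have large $W''$ and tiny $W'$. It then stops the particles while barely changing the score, so the target can keep its mass far beyond the wall.

## 4. Non-convergence for strongly log-concave targets

### 4.1 Capture from a prescribed initialization

**(A₂)** $\mu_0$ has a Lebesgue density. Either $\mu_0$ has compact support, or $\mu_0$ is sub-Gaussian and $k$ is an IMQ kernel.

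**Theorem 5.** Let $d\ge2$ and assume (A₁). There is $c_0=c_0(K,d)>0$ with the following property. For every $\mu_0$ satisfying (A₂) and every $\varepsilon>0$, there are a strongly log-concave target $\pi$ and a trap $\mathcal T$, with $r,\eta\le\varepsilon$, such that:

1. Each $T_\pm$ has diameter at most $\varepsilon$, and $\operatorname{dist}(T_\pm,m_\pi)\ge(1+\sigma_\pi)/\varepsilon$.
2. $\mathrm{KSD}(\mu|\pi)\ge c_0$ for all $\mu\in\mathcal T$.
3. There are $t_0,\gamma_0>0$ and a $W_2$-neighborhood $\mathcal U$ of $\mu_0$ such that, from any initialization in $\mathcal U$, the flow lies in $\mathcal T$ for all $t\ge t_0$. So do the iterates (3), whenever $\gamma\le\gamma_0$ and $n\gamma\ge t_0$.

Empirical measures of i.i.d. samples from $\mu_0$ almost surely lie in $\mathcal U$ for all large $N$. One target therefore defeats all large particle numbers. By contrast, the SVGD flow satisfies $\int_0^\infty\mathrm{KSD}^2(\mu_t|\pi)\,dt\le\mathrm{KL}(\mu_0|\pi)$ (Liu, 2017; Korba et al., 2020).

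*Proof idea.* The potential has four parts.

- A linear tilt with a weak quadratic term places the mode far away.
- A steep radial term sweeps the initial cloud into a tiny ball, in the manner of the sweeping process of Moreau (1977).
- A ridge $a\delta\log\cosh(x_d/\delta)$ splits this ball into two clusters. An exact cancellation in Liouville's formula shows that almost no mass stays on the ridge.
- The clusters separate as in Lemma 4, until thin walls catch them.

The proof is in Appendix B.

### 4.2 Nearly Gaussian targets

The target of Theorem 5 is badly conditioned, but traps do not require this. Consider
$$V(x)=\lambda\Big(\tfrac12\|x-m\|^2+\varepsilon\delta^2\sum_{i=1}^d\cos(x_i/\delta)\Big),\tag{5}$$
for which $(1-\varepsilon)\lambda I\preceq\nabla^2V\preceq(1+\varepsilon)\lambda I$.

**Theorem 6.** Let $d\ge1$ and $\varepsilon\in(0,1)$. Assume (A₁) and $\kappa'<0$ on $(0,\infty)$. Then some target of the form (5) has a trap on which the KSD is bounded away from zero.

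Suppose also that $\Delta K$ takes a positive value, as it does for the Gaussian kernel. Then $\lambda$ can be any sufficiently small positive number, and $\operatorname{dist}(T_\pm,m)\ge c\varepsilon/\lambda$ with $c=c(K,d)>0$.

The target has width of order $\lambda^{-1/2}$, so these traps are again arbitrarily many standard deviations away. The proof, in Appendix C, borrows the idea of pinning by rapid oscillations from Abeyaratne et al. (1996). Here the oscillations need not destroy convexity, because (2) contains $\nabla^2V$.

The order $\varepsilon/\lambda$ cannot be improved in general. The next statement applies to the IMQ kernels.

**Proposition 7.** Let $d=1$, $|K'|\le C_KK$ and $|V''-\lambda|\le\varepsilon\lambda$ with $\varepsilon<1$. If $v_\mu=0$ $\mu$-a.e., then the convex hull of $\operatorname{supp}\mu$ comes within $C_K\varepsilon/((1-\varepsilon)^2\lambda)$ of the mode.

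**Discussion.** Strong log-concavity does not ensure convergence of KSD Descent, and no bound on the condition number larger than one excludes spurious local minima. Our results concern a kernel fixed before the target. We make no claim about annealing or about the trajectories of L-BFGS, although L-BFGS stops at the minimizers of Lemma 2. For the Gaussian kernel, untruncated Gaussian initializations are covered only when they are narrow (Remark 1). Whether capture from a prescribed initialization is possible with a bounded condition number remains open.

## A. Proofs of the lemmas

### A.1 Proof of Lemma 1

By (A₁), all second derivatives of $k_\pi$ are bounded by
$$C\frac{(1+\|x\|)(1+\|y\|)}{1+\|x-y\|}\le C(1+\|y\|)^2.$$
Hence, for $X\sim\mu$ and $Y\sim\mu'$, the field $v_\mu$ is $C^1$ with Lipschitz constant $C(1+\|X\|_{L^2}^2)$, and
$$\|v_\mu(x)-v_{\mu'}(x)\|\le C(1+\|x\|)(1+\|X\|_{L^2}+\|Y\|_{L^2})\|X-Y\|_{L^2}.$$
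So $X\mapsto v_{\mathrm{Law}(X)}(X)$ is Lipschitz on bounded subsets of $L^2$, and the flow is locally well posed there. Along it, $\frac d{dt}\mathcal F(\mu_t)=-\|\dot X_t\|^2_{L^2}$. The Cauchy–Schwarz inequality gives the bound on $X_t-X_0$, and hence global existence. The remaining claims are standard for Lipschitz differential equations. ∎

### A.2 Proof of Lemma 2

The decay of $K$ compensates for the linear growth of $s$. The fields $v_\mu$ are therefore bounded in $C^1$ on bounded sets, uniformly in $\mu$. By compactness there is $\iota>0$ such that $\nabla\psi_i\cdot v_\mu\le-c/2$ on $T_\pm\cap\{\psi_i\ge-\iota\}$ for all $\mu\in\mathcal T$.

On that set, $\psi_i(x+\gamma v_\mu(x))\le-c\gamma/2+C\gamma^2$. Elsewhere in $T_\pm$, this quantity is at most $-\iota+C\gamma$. Thus $I+\gamma v_\mu$ maps each $T_\pm$ into itself for small $\gamma$. Since $\mathcal T$ is $W_2$-closed, Lemma 1 transfers the invariance to the flow.

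Finally, minimize the loss over $T_+^{\lfloor N/2\rfloor}\times T_-^{\lceil N/2\rceil}$. A particle on a face has nonzero velocity, so a small step (3) would decrease the loss while staying in this product. The minimizer is therefore interior. ∎

### A.3 Proof of Lemma 3

The formula for $\hat g(x_\pm)$ is immediate. Next, $2(s_+\cdot\hat g+\operatorname{div}\hat g)(x)$ equals
$$\big[\|s_+\|^2K-\Delta K\big](x-x_+)+\big[(b^2-a^2)K+2a\,e\cdot\nabla K-\Delta K\big](x-x_-).$$
At $x_+$, the first bracket has zero gradient. The second has gradient $[(b^2-a^2)\kappa'+2a\kappa''+\omega'](\xi)\,e$. Replacing $e$ by $-e$ gives the claim at $x_-$. ∎

### A.4 Proof of Lemma 4

The numbers $c_2=-\kappa''(0)$ and $c_4=\kappa''''(0)$ are positive, being even moments of a nondegenerate spectral measure. Using $\omega=-\kappa''-(d-1)\kappa'/\xi$, Taylor expansion gives, at $\xi_0$,
$$a_0=\frac2{\xi_0}\Big(1-\frac{c_4\xi_0^2}{12c_2}+o(\xi_0^2)\Big),\qquad a_0\kappa'-2\kappa''=-\frac{c_4\xi_0^2}2+o(\xi_0^2),\qquad-\omega'=\frac{d+2}3c_4\xi_0+o(\xi_0).$$
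Hence $2w(\xi_0)=\frac{d-1}3c_4\xi_0+o(\xi_0)>0$. On $[0,\xi_0]$ we have $2w'=a_0^2\kappa''+O(a_0)<0$, so $w>0$ on the whole interval.

To obtain (4), put $\ell=\xi_0/2$, take $a$ slightly larger than $a_0$, and then take $b$ small. ∎

## B. Proof of Theorem 5

We build the target in convenient coordinates and translate $\mu_0$. Since $k$ is translation invariant, this is equivalent to translating the target. We write $z=x_d$ and drop the subscript of $g_\mu$ and $v_\mu$.

### B.1 The target

**Parameters.** Take $a,b,\ell$ from (4), and put
$$A=\frac{w(2\ell)+1}{b},\qquad t_*=1+\frac{\ell}{\min_{[0,2\ell]}w}.$$
Constants $c,C$ and those in $O(\cdot)$ depend only on $K$ and $d$. Fix $r\le\varepsilon/2$, small in terms of these constants. Then fix $\rho$, small in terms of $r$. The symbol $o(1)$ refers to $\rho\to0$, uniformly in all later parameters.

For $R\ge1$ and $\Lambda>0$, define
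$$L=\rho^{-2},\quad D=R\rho^{-3},\quad H=\sup_{B(0,6D)}\frac1K,\quad\Gamma=\sup_{B(0,6D)}\sum_{j=0}^3\frac{\|\nabla^jK\|}K,$$
$$M=e^\Lambda,\quad u_0=M^{-2},\quad S=e^{3\Lambda D},\quad\eta=S^{-4}.$$
Choose $R$ and $\Lambda$ so that
$$R^2\ge\int\|x\|^2d\mu_0,\qquad\Lambda\ge\rho^{-8}\,\Gamma\log(DH),\qquad\mu_0(\|x\|>R)\le\eta/4.\tag{6}$$
For compact support, fix $R$ and take $\Lambda$ large. For an IMQ kernel, $\Gamma$ is bounded and $H$ is polynomial in $R$. Then $\Lambda=\sqrt R$ works for large $R$, since $\eta=\exp(-12\rho^{-3}R^{3/2})$ dominates a sub-Gaussian tail. From (6),
$$(DH\Gamma\Lambda)^{10}\le e^{\rho\Lambda}\le M.\tag{7}$$

The last parameter, $\delta\in(0,1)$, is fixed in Section B.4. Put $\vartheta=\tanh(z/\delta)$. We always take $\delta$ so small that
$$1-|\vartheta|+(1-\vartheta^2)/\delta\le\rho\quad\text{for }|z|\ge\rho/4.\tag{8}$$

**The potential.** Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
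$$x_c=(L-2\rho)e_1,\qquad u(x)=\|x-x_c\|-L,\qquad n=\nabla u,\qquad\zeta=1-\chi(u-1).$$
Let $W$ and $\varphi$ vanish on $(-\infty,0]$, with
$$W''(y)=A\chi(y/\rho)\chi(3-y/\rho),\qquad\varphi''(y)=Me^{\Lambda y}\chi(y/u_0)\chi(2D+1-y).$$
With $\mathcal N=\{e_d\pm e_j:j<d\}$, define
$$V(x)=-bx_1+\frac\rho2\|x\|^2+\varphi(u)+\zeta\,a\delta\log\cosh\frac z\delta+\sum_{\nu\in\mathcal N\cup(-\mathcal N)}W(\nu\cdot x-\ell).$$
We have $0\le W'\le3A\rho$, and $\varphi'\le\rho$ on $(-\infty,2u_0]$. Also $1+\|s(x)\|\le S+\|x\|$ everywhere. On $[u_0,2D]$,
$$\varphi''(y)=Me^{\Lambda y},\qquad\varphi'(y)\ge M(y-u_0),\qquad1+\varphi'\le2\varphi''/\Lambda.\tag{9}$$

Every summand of $V$ has a positive semidefinite Hessian, except for the ridge on $\{1\le u\le2\}$. There the ridge has Hessian $\succeq-CL\,I$, while $\varphi(u)$ has Hessian $\succeq(cM/L)I$. By (7), $\nabla^2V\succeq\rho I$.

**Location of the target.** Since $V$ is even in each of $x_2,\dots,x_d$, its minimizer $x^\star$ lies on the $x_1$-axis. On this axis, $\partial_1V\le-b/2+C\rho<0$ for $x_1\le b/(2\rho)$. Hence $x^\star_1\ge b/(2\rho)$. Integration by parts gives
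$$\rho\int\|x-x^\star\|^2d\pi\le\int(x-x^\star)\cdot\nabla V\,d\pi=d.$$
Therefore
$$\sigma_\pi\le\sqrt{d/\rho},\qquad\|m_\pi\|\ge b/(2\rho)-\sqrt{d/\rho}.\tag{10}$$

**Local form.** On $\Omega=B(0,2)\cap\{u\le2u_0\}$ we have
$$u=-x_1-2\rho+O(\rho^2),\qquad n=-e_1+O(\rho^2),\qquad s=be_1-a\vartheta e_d+O(\rho),\tag{11}$$
$$\nabla^2V=\varphi''nn^\top+\sum_\nu W''\nu\nu^\top+\frac a\delta(1-\vartheta^2)e_de_d^\top+O(\rho).$$
The function $u$ is convex, and negative at $Ze_d$ for $|Z|\le\ell$. Thus
$$n(x)\cdot(x-Ze_d)>0\quad\text{whenever }u(x)\ge0\text{ and }|Z|\le\ell.\tag{12}$$

Let $0\le Z\le\ell$. Suppose that all but mass $\eta$ of $\mu$ lies in the two sets $\Omega\cap B(\pm Ze_d,\alpha)\cap\{\pm z\ge\rho/4\}$, and that each has mass $\frac12+O(\alpha)$. By the decay of $K$, the remaining mass contributes at most $C\eta S\le\rho$ to $\|g\|_{C^2(B(0,2))}$. So (2), (8), (11) and Lemma 3, with $e=e_d$ and $p=be_1$, give on the upper set
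$$\begin{aligned}g&=\tfrac b2(1+\kappa(2Z))e_1+h(2Z)e_d+O(\alpha+\rho),\\v&=w(2Z)e_d+\varphi''(n\cdot g)n+\sum_\nu W''(\nu\cdot g)\nu+O(\alpha+\rho).\end{aligned}\tag{13}$$
Here and below, $\varphi'$ and $\varphi''$ are evaluated at $u(x)$, and $W''$ at $\nu\cdot x-\ell$. The mirror formulas hold on the lower set.

### B.2 The trap

Define
$$T_+=\{x:\ \|x-\ell e_d\|^2\le r^2,\ \ u(x)\le u_0,\ \ \nu\cdot x\le\ell+\rho\ \text{ for all }\nu\in\mathcal N\},$$
and let $T_-$ be its mirror image in $\{z=0\}$. Let $\mu\in\mathcal T$. Then (13) holds on $T_+$ with $Z=\ell$ and $\alpha=r$, and only the walls $\nu\in\mathcal N$ are active. By (4),
$$\nu\cdot g\le-b/2\quad(\nu\in\mathcal N),\qquad n\cdot g\le-b/4.$$
We check the three kinds of faces.

*The sphere.* The wall constraints give $|x_j|\le\rho+\ell-z$ for $j<d$. On the sphere this forces $\ell-z\ge r/(2\sqrt d)$. An active wall has $\nu\cdot(x-\ell e_d)>0$. Together with (12), this gives
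$$(x-\ell e_d)\cdot v\le-\frac{w(2\ell)r}{2\sqrt d}+Cr^2<0.$$

*The face $u=u_0$.* Here $n\cdot v\le-Mb/4+C<0$.

*A face $\nu\cdot x=\ell+\rho$.* We claim that $n\cdot\nu\ge0$ on this face whenever $u\ge0$. If $\nu\ne e_d+e_1$, then $(x-x_c)\cdot\nu\ge\ell$. If $\nu=e_d+e_1$, then $u\ge0$ would give $x_1\le-\rho$, and hence $\nu\cdot x=(e_d-e_1)\cdot x+2x_1<\ell$, a contradiction. This proves the claim. Since also $\nu\cdot\nu'\ge0$ for all $\nu'\in\mathcal N$,
$$\nu\cdot v\le w(2\ell)-Ab+O(r)\le-\tfrac12.$$

These bounds are uniform in $\mu$, and the same argument applies to $T_-$. So $\mathcal T$ is a trap. Part 1 of the theorem follows from (10). Part 2 follows from (1), with $c_0=b/4$.

### B.3 Sweeping

Translate $\mu_0$ by $x_c-De_1+qe_d$, where $q\in[-2R,2R]$ is chosen at the end of this section. Call the translate of $B(0,R)$, carried by $\Phi_t$, the *core*. It has mass at least $1-\eta/4$.

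Since $k_\pi(x,x)=\|s(x)\|^2+dc_2$, we have $\mathcal F(\mu_0)\le CS^2$. Lemma 1 then gives $\|X_t\|_{L^2}\le CS$ for $t\le t_*$. By Cauchy–Schwarz,
$$\int_{\text{outside the core}}(1+\|s\|)\,d\mu_t\le C\sqrt\eta\,S=C/S.\tag{14}$$

Write $n_\perp=(n_2,\dots,n_d)$. Initially, core points satisfy $3\le u<2D$, $n_1<0$ and $\|n_\perp\|\le4\rho^3$. Define
$$G(x)=\int_{\rm core}K(x-y)\big(1+\varphi'(u(y))\big)d\mu_t(y),\qquad\bar G=\int_{\rm core}(1+\varphi')\,d\mu_t\ge\tfrac12.$$

**Velocity estimates.** Suppose that all core points satisfy $u\le2D$, $n_1<0$ and $\|n_\perp\|\le5\rho^3$, and that one of the following holds:

- **(I)** $u\ge\rho/2$ on the whole core;
- **(II)** $|u|\le\rho$ on the whole core.

Then the core has diameter at most $6D$, and $\|s+\varphi'n\|\le C(1+|u|)\le C(1+\varphi')$ on it. Using (14), we get on the core
$$\bar G/H\le G\le\bar G,\qquad\|\nabla^jg\|\le C\Gamma G\quad(j\le2).$$
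We also have
$$n\cdot g\le-cG.\tag{15}$$
To see this, it suffices by (14) to show that for all core points $x,y$,
$$n(x)\cdot\big[s(y)K(x-y)-\nabla K(x-y)\big]\le-cK(x-y)\big(1+\varphi'(u(y))\big).$$
In case (I), $n(x)\cdot n(y)\ge\frac12$, and $\varphi'\ge Mu/2$ dominates $C(1+u)+\Gamma$ by (7). In case (II), the core lies in $B(0,C\rho)$, and the left side equals $-(b+\varphi'(u(y)))(1+O(\rho))$.

Put $E=\Gamma(1+\varphi')G$. By (2),
$$v=\varphi''(n\cdot g)n+\frac{a\zeta}\delta(1-\vartheta^2)g_d\,e_d+O(E).\tag{16}$$
The middle term is singular as $\delta\to0$. However, $n_d(1-\vartheta^2)/\delta$ is bounded, because $n_d=z/(L+u)$. Since $\dot n=(I-nn^\top)v/(L+u)$, it follows that
$$\dot u=\varphi''(n\cdot g)+O(E),\qquad\Big|\frac d{dt}n_j^2\Big|\le\frac{CE}{L+u}\quad\text{for all }j.\tag{17}$$

For $u\ge u_0$, (9) gives $E\le2\Gamma\varphi''G/\Lambda$, so $\dot u\le-c\varphi''G$ by (6) and (15). In the new time $\tau=\int_0^t\bar G$, there is therefore a constant $c_1>0$ such that
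$$\frac{c_1\Lambda M}H\le\frac d{d\tau}e^{-\Lambda u}\le C\Gamma\Lambda M,\qquad E\le\frac{C\Gamma}\Lambda|\dot u|\qquad(u\ge u_0).\tag{18}$$
For $u\le u_0$, we have $E\le2\Gamma\bar G$.

**Closing the estimates.** Let
$$\tau_2=\frac H{c_1\Lambda M},\qquad\tau_1=\tau_2e^{-3\Lambda\rho/4}.$$
By (7), $\Gamma\tau_2\le\rho^8$. For $\tau\le\tau_1$, (18) and (7) give
$$e^{-\Lambda u}\le e^{-3\Lambda}+C\Gamma He^{-3\Lambda\rho/4}<e^{-\Lambda\rho/2},$$
so (I) persists. By (18) again, all core points have $u\le3\rho/4$ from time $\tau_1$ on, and $u\le u_0$ at time $\tau_2$. Where $u\le0$ we have $|du/d\tau|\le C\Gamma$, so $u>-\rho$. Thus (II) persists on $[\tau_1,\tau_2]$.

Along every core trajectory up to $\tau_2$, the two bounds on $E$ and (6) give
$$\int\frac{E\,dt}{L+u}+\int_{\{u\le2\}}E\,dt\le\frac{C\Gamma\log D}\Lambda+C\Gamma\tau_2\le C\rho^8.\tag{19}$$
Each $n_j^2$ therefore changes by at most $C\rho^8$, and the angular conditions persist strictly. By continuity, all the estimates hold up to the time $t_1$ at which $\tau=\tau_2$. We have $t_1\le\rho$, and at time $t_1$ the core lies in $B(0,C\rho)\cap\{u\le u_0\}$.

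**Balancing the two sides.** Let $\bar\vartheta(t)=\int\vartheta\,d\mu_t$. If $q=\pm2R$, then initially $\pm n_d\ge\rho^3/2$ on the core. By (17) and (19), $\pm z\ge\rho/4$ on the core at time $t_1$, so $\pm\bar\vartheta(t_1)>0$.

Both $\bar G$ and $\bar\vartheta$ are continuous in $(t,q)$ by Lemma 1. Since $\bar G\ge\frac12$, the time $t_1$ is continuous in $q$. For each $\delta$ we can therefore choose $q$ such that
$$\bar\vartheta(t_1)=0.\tag{20}$$

### B.4 Splitting

**The core stays small and balanced.** Let $t_2=t_1+\sqrt\rho$. Suppose the core lies in $\Omega\cap B(0,\alpha)$, with $\rho\le\alpha\le r$. Then the walls are inactive, and (11) and (14) give on the core
$$g=be_1-a\bar\vartheta e_d+O(\alpha),\qquad Jg=c_2I+O(\alpha),\qquad\nabla\operatorname{div}g=-c_2(be_1-a\bar\vartheta e_d)+O(\alpha).\tag{21}$$
Hence $n\cdot g\le-b/2$ and $\dot u=\varphi''(n\cdot g)+O(1)$. This is negative at $u=u_0$, so $u\le u_0$ persists.

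By (12) and the boundedness of $z(1-\vartheta^2)/\delta$, we have $\frac d{dt}\|x\|^2\le C$. So we may take $\alpha=C\rho^{1/4}$ throughout $[t_1,t_2]$. On this interval, the formula for $k_\pi$ and (14) give
$$2\mathcal F(\mu_t)=b^2+a^2\bar\vartheta(t)^2+dc_2+o(1).$$
Since $\mathcal F$ is nonincreasing, (20) implies $\bar\vartheta=o(1)$ on $[t_1,t_2]$.

**The ridge empties.** Put $f=a\zeta g_d$ and write $v=\nabla(\vartheta f)+\tilde v$. Then
$$\dot z=\frac{1-\vartheta^2}\delta f+\vartheta\,\partial_df+\tilde v_d,$$
$$\operatorname{div}v=-\frac{2\vartheta(1-\vartheta^2)}{\delta^2}f+\frac{2(1-\vartheta^2)}\delta\partial_df+\vartheta\Delta f+\operatorname{div}\tilde v.$$
Along a trajectory, let $Q=(1-\vartheta^2)/\det J\Phi_t$. Liouville's formula gives $\frac d{dt}\log Q=-2\vartheta\dot z/\delta-\operatorname{div}v$. The terms of order $\delta^{-2}$ cancel, leaving
$$\frac d{dt}\log Q=-\frac2\delta(\partial_df+\vartheta\tilde v_d)-\vartheta\Delta f-\operatorname{div}\tilde v.\tag{22}$$
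Let $O_*(1)$ denote a bound that is independent of $\delta$, of $q$ and of the core trajectory. The derivatives of $g$ up to order three are $O_*(1)$. From (2), on the core,
$$\vartheta\Delta f+\operatorname{div}\tilde v=\frac a\delta(1-\vartheta^2)\nabla\zeta\cdot g+O_*(1).$$
We follow a core trajectory through three periods.

*Before it reaches $u=2$.* The ridge vanishes near the trajectory, so $\operatorname{div}v=O_*(1)$. On arrival, $\log Q\le-\log\det J\Phi_t=O_*(1)$.

*From then until $t_1$.* By (16) and (22),
$$\frac d{dt}\log Q\le\frac C\delta\big(\varphi''|n\cdot g||n_d|+E\big)+O_*(1).$$
By (15) and (17), $\varphi''|n\cdot g|=-\dot u+O(E)$. Using $|n_d|\le5\rho^3$ and (19), we get $\log Q(t_1)\le C\rho/\delta+O_*(1)$.

*On $[t_1,t_2]$.* Here $\zeta=1$. By (21) and $\bar\vartheta=o(1)$,
$$\partial_df=ac_2+o(1),\qquad\tilde v_d=\varphi''(n\cdot g)n_d+o(1).$$
The term containing $\varphi''$ integrates to $O(\rho^2)$ in absolute value, because $\varphi''|n\cdot g|=-\dot u+O(1)$ and $n_d=O(\rho^2)$.

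Altogether, for small $\delta$,
$$\log Q(t_2)\le\frac{C\rho-ac_2\sqrt\rho}\delta+O_*(1)\le-\frac{3\rho}\delta.$$

Let $\mathcal E$ be the set of initial core points with $|z|\le\rho$ at time $t_2$. For these points $1-\vartheta^2\ge e^{-2\rho/\delta}$ at time $t_2$, so $\det J\Phi_{t_2}\ge e^{\rho/\delta}$. Since $\Phi_{t_2}(\mathcal E)\subset B(0,1)$, the Lebesgue measure of $\mathcal E$ is at most $Ce^{-\rho/\delta}$.

As $\mu_0$ has a density, we can now fix $\delta$ so small that $\mathcal E$ has mass at most $\eta/4$. At time $t_2$, the rest of the core forms two groups $\mathcal C_\pm$, on which $\pm z>\rho$. Their total mass is at least $1-\eta/2$. Each has mass $\frac12+o(1)$, because $\bar\vartheta(t_2)=o(1)$.

### B.5 Capture

Solve $\dot Z=w(2Z)$ with $Z(t_2)=0$, up to the time $t_3\le t_*$ at which $Z=\ell-r/2$. Let $\alpha(t)$ be the supremum of $\|x\mp Ze_d\|$ over the particles of $\mathcal C_\pm$ and both signs. Then $\alpha(t_2)=o(1)$.

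Suppose that $\alpha\le r/4$, and that $u\le2u_0$ and $\pm z\ge\rho/4$ on $\mathcal C_\pm$. Then the walls are inactive, and (13) gives on $\mathcal C_+$
$$v=w(2Z)e_d+\varphi''(n\cdot g)n+O(\alpha)+o(1),\qquad n\cdot g\le-b/4.$$
This has three consequences, whose mirror images hold on $\mathcal C_-$.

- We have $\dot u<0$ at $u=u_0$. So $u<u_0$ for $t>t_2$.
- The radial term does not affect $n$, so $(L+u)\dot n_d=w(2Z)+O(r)>0$. Hence $z=(L+u)n_d\ge\rho/2$.
- By (12), $\frac d{dt}\|x-Ze_d\|\le C\alpha+o(1)$ almost everywhere. Grönwall's lemma gives $\alpha=o(1)$.

The assumed conditions therefore persist up to $t_3$. At that time, $\mathcal C_\pm$ lies in the interior of $T_\pm$. The mass inequalities defining $\mathcal T$ hold strictly for these interiors. By the portmanteau theorem, $\mu_{t_3}$ is an interior point of $\mathcal T$ in $(\mathcal P_2,W_2)$. Lemmas 1 and 2 now give part 3, with $t_0=t_3$. ∎

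**Remark 1.** For any kernel satisfying (A₁), Theorem 5 also holds for $\mu_0=\mathcal N(0,\varsigma^2I)$ when $\varsigma\le\varsigma_0(K,d,\varepsilon)$. Take $R=1$, choose $\Lambda$ as in (6), and take $\varsigma_0$ so small that $\mu_0(B(0,\rho))\ge1-\eta/4$. Do not translate $\mu_0$, and use $B(0,\rho)$ as the core. Then (20) holds with $t_1=0$ by symmetry, and $Q(0)\le1$, so Sections B.4 and B.5 apply.

## C. Proofs for nearly Gaussian targets

### C.1 Proof of Theorem 6

Take $e=(1,\dots,1)/\sqrt d$, $m=be/\lambda$ and $x_\pm=\pm\xi e/2$. The Gaussian part of (5) has score $be\mp ae$ at $x_\pm$, where $a=\lambda\xi/2$. In the notation of Lemma 3, we first find $\lambda,\xi>0$ and $b\ge0$ such that
$$\lambda h(\xi)+w(\xi)=0,\qquad h(\xi)\ne0,\qquad b\le\varepsilon|h(\xi)|/2.\tag{23}$$

*Suppose $\Delta K$ takes a positive value.* This is automatic for $d=1$. Since $\omega(0)>0$ and $\omega$ vanishes at infinity, there are $0<\xi_1<\xi_2$ with $\omega'(\xi_1)<0<\omega'(\xi_2)$. As $(\lambda,b)\to0$, we have $\lambda h+w\to-\omega'/2$ and $h\to-\kappa'/2>0$, uniformly on $[\xi_1,\xi_2]$.

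So there is $c>0$ such that, for all $\lambda,b\le2c$, the function $\lambda h+w$ has a root in $[\xi_1,\xi_2]$ at which $h\ge4c$. Take $b=2c\varepsilon$. Then (23) holds and $\|m\|=2c\varepsilon/\lambda$, which gives the stated distance for small $\lambda$.

*Otherwise $d\ge2$.* Take $b=0$ and $\xi=\xi_0$ from Lemma 4, and vary $a$, with $\lambda=2a/\xi_0$. The quantity $\lambda h+w$ is positive at $a=a_0$ and tends to $-\infty$ as $a\to\infty$. At a root $a>a_0$ we have $h<0$, so (23) holds.

Now put $\beta_\pm=\frac b2(1+\kappa(\xi))\pm h(\xi)$. By (23),
$$|\lambda\beta_\pm\pm w(\xi)|=\tfrac{\lambda b}2(1+\kappa(\xi))<\varepsilon\lambda|\beta_\pm|.\tag{24}$$
The oscillating term changes the score by $O(\delta)$. Let $\delta\le r$, and let $\mu(B(x_\pm,r))\ge\frac12-r$. By (2), Lemma 3 and the decay of $K$, on $B(x_\pm,r)$ we have $g=\beta_\pm e+O(r)$ and
$$\sqrt d\,v_i(x)=\lambda\beta_\pm\pm w(\xi)-\varepsilon\lambda\beta_\pm\cos(x_i/\delta)+O(r).$$
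The constants here may depend on $\lambda,b,\xi$, but not on $r$, $\delta$ or $\mu$.

Fix $r$ small. By (24), wherever $|\cos(x_i/\delta)|=1$, the component $v_i$ has the sign of $-\beta_\pm\cos(x_i/\delta)$ and is bounded away from zero. For small $\delta$, choose boxes $T_\pm\subset B(x_\pm,r)$ such that $\cos(x_i/\delta)=\operatorname{sign}\beta_\pm$ on each upper face and $\cos(x_i/\delta)=-\operatorname{sign}\beta_\pm$ on each lower face. With $\eta=r$, these boxes form a trap. By (1), $\mathrm{KSD}\ge|\beta_+|/2>0$ on it. ∎

### C.2 Proof of Proposition 7

Integrate (2) against $\mu$. The last two terms give the double integral of an antisymmetric function, which vanishes. Since also $\iint K'(x-y)\,d\mu\,d\mu=0$,
$$\iint V''(x)s(y)K(x-y)\,d\mu\,d\mu=\iint(V''(x)-\lambda)K'(x-y)\,d\mu\,d\mu.$$
Suppose the support lies on one side of the mode, at distance $R$ from it. Then $s$ has constant sign on the support, and $|s|\ge(1-\varepsilon)\lambda R$ there. Taking absolute values and dividing by $\iint K\,d\mu\,d\mu>0$ gives $(1-\varepsilon)^2\lambda^2R\le\varepsilon\lambda C_K$. ∎
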